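\documentclass{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\cc}{\mathbb{C}}
\newcommand{\rrd}{\mathbb{R}^d}
\newcommand{\fff}{\mathcal{F}}
\newcommand{\hhh}{\mathcal{H}}
\newcommand{\mmm}{\mathcal{M}}
\DeclareMathOperator{\erf}{erf}

\newtheorem{defn}{Definition}[section]
\newtheorem{problem}[defn]{Problem}
\newtheorem{ass}[defn]{Assumption}
\newtheorem{ex}[defn]{Example}
\newtheorem{thrm}[defn]{Theorem}
\newtheorem{cor}[defn]{Corollary}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{rem}[defn]{Remark}

\title{The Exact Range of Global $L^p$-Type Universal Approximation\\ for Smooth Deep Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Universal approximation theorems for finite measures do not distinguish one smooth architecture from another. This paper determines the \emph{infinite} measures $\mu$ for which the standard smooth architectures are dense in $L^p_\mu(\rrd)$. Each of them has a critical order $\gamma$. For $d\mu=e^{\|x\|^\alpha}dx$, it is dense if $\alpha\le\gamma$, and if $\alpha>\gamma$ then it contains no nonzero element of $L^p_\mu$, whatever its width and weights. The same number decides universality for every absolutely continuous $\sigma$-finite measure, up to the removal of a set of arbitrarily small volume. At every depth $L\ge2$, the critical order is $0$ for normalized transformers, $1$ for tanh and SiLU networks, and $2$ for GELU networks. For SwiGLU networks it is $2^{L-1}$, so universality itself has an infinite depth hierarchy. The negative results come from a global inequality of \L ojasiewicz type. It applies to every network built from arithmetic, division, and solutions of linear differential equations with rational coefficients. It shows that, outside a set of finite volume, no cancellation can make a nonzero output smaller than a fixed negative power of the conditioning of the network's gates. Applications to Gibbs weights, anti-concentration, and UAP upgrading are given.
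\end{abstract}

\noindent{\itshape Keywords:} Universal Approximation, Infinite Measures, Depth Hierarchy, \L ojasiewicz Inequality, Picard--Vessiot Rings.

\section{Introduction}\label{s_intro}
The classical theorems of \cite{Cybenko,Hornik,Leshno} show that neural networks can approximate any reasonable target on a compact set, or in $L^p$ of a finite measure. In these theorems the activation function hardly matters, and one hidden layer is as good as many. A finite measure, however, pays little attention to what a model does far from the origin. For this reason, Kratsios and Zamanlooy \cite{KZ} proposed to test model classes against infinite measures.

\begin{defn}[$\mu$-Universality]
Let $1\le p<\infty$ and let $\mu$ be a Borel measure on $\rrd$. A model class $\fff\subseteq C(\rrd)$ is \emph{$\mu$-universal} if $\fff\cap L^p_\mu$ is dense in $L^p_\mu$.
\end{defn}

Their \emph{global $L^p$-universal approximation property} (UAP) asks for $\mu$-universality for all absolutely continuous $\sigma$-finite $\mu$. They approach it by an ``architope upgrade'', which cuts models off with indicator functions. They also show that analytic model classes are not dense for a finer, ``strict'' topology; see also \cite{KZ22}. That obstruction is the absence of compactly supported analytic functions, and it does not rule out density in any given $L^p_\mu$. The following question is therefore left open.

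\begin{problem}[The Range of Global Universality]\label{prob}
Given an architecture, for which measures $\mu$ is it already $\mu$-universal, and for which measures does it need an upgrade?
\end{problem}

We solve this problem for the architectures in Table~\ref{table}. In each case the answer is governed by one number $\gamma$. Densities of size $e^{C\|x\|^\gamma}$ are within range for every $C$, where $\gamma=0$ stands for polynomial growth. For densities of faster growth, the only model at finite distance from a target in $L^p_\mu$ is the zero function.

\begin{table}[ht]
\centering
\begin{tabular}{llc}
\toprule
Architecture & Activation & Critical order\\
\midrule
Feedforward & $\arctan$, $t/\sqrt{1+t^2}$, sinc, rational & $0$\\
Feedforward & tanh, logistic, softplus, SiLU, Mish & $1$\\
Feedforward & erf, GELU, Gaussian, Gabor & $2$\\
Feedforward & tanh approximation of GELU & $3$\\
Gated, $L$ layers & SiLU (SwiGLU) & $2^{L-1}$\\
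Gated, $L$ layers & GELU (GeGLU) & $2^{L}$\\
Transformer, unnormalized & GELU & $2$\\
Transformer, pre-normalized & any of the above & $0$\\
\bottomrule
\end{tabular}
\caption{Critical orders at every depth $L\ge2$. Widths and weights are unrestricted.}\label{table}
\end{table}

The difficulty lies in the negative half. The tails of different neurons can cancel to arbitrarily high order, and our positive results use exactly this. We must show that such cancellation never produces a new order of decay. For tanh, one could read this off from convergent expansions along rays. For GELU the expansions diverge, and once sines are allowed there is no pointwise lower bound at all.

Our approach uses no expansions. We place the network's output $f$ in a ring of functions which has no nontrivial differential ideals. This gives a finite identity
\begin{equation}\label{eq_bezout}
1=\sum_{|\alpha|\le m}a_\alpha\,\partial^\alpha f
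\end{equation}
with coefficients in that ring. The identity converts \emph{upper} bounds on the network's internal quantities into a \emph{lower} bound on some derivative of $f$ at each point. A function with a large derivative is small only on a small set.

\subsection*{Notation}
We write $|E|$ for the Lebesgue measure (volume) of $E\subseteq\rrd$, and $L^p_\mu$ for the real-valued $p$-integrable functions. A function is \emph{nonzero} if it does not vanish identically. The letters $c,C$ denote positive constants which may change from line to line. Our growth scales are
\[
\omega_0(x)\triangleq\log(e+\|x\|),\qquad \omega_\gamma(x)\triangleq1+\|x\|^\gamma\quad(\gamma>0).
\]

\subsection*{Contributions}
The first main result (Theorem~\ref{thm_tail}) bounds from below every nonzero network whose gates solve linear differential equations with rational coefficients. Depth, wiring and divisions are arbitrary. Inequalities of this type are classical for polynomials on $\rrd$ \cite{Hormander} and for analytic functions on compact sets \cite{Loj}. Bounds by iterated exponentials are known for non-oscillating exp-log functions \cite{DM}, but they do not separate the rows of Table~\ref{table}, and they exclude the unrestricted sine.

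The second main result (Theorem~\ref{thm_orders}) establishes Table~\ref{table}, and the third (Theorem~\ref{thm_range}) deduces the solution of Problem~\ref{prob}. The closest earlier work concerns Lebesgue measure. ReLU networks are universal for it \cite{Lu,KL,Park}. Wang and Qu \cite{WQ} show that two hidden ReLU layers suffice, whereas shallow networks with several standard activations contain no nonzero element of $L^p(\rr^2)$. Other non-compact results treat uniform approximation of functions vanishing at infinity \cite{vN}, or weights which discount the tails \cite{NS}. To our knowledge, the threshold at which universality fails was not known for any row of the table.

One consequence is a depth hierarchy (Corollary~\ref{cor_depth}). In separations such as \cite{Telgarsky,Safran}, the shallower networks remain universal and pay in width. Our norms are much stronger than theirs, and in these norms no width can replace a missing layer.

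The proofs borrow three classical tools: the simplicity of Picard--Vessiot rings \cite{vdPS}, a sublevel set estimate \cite{CCW}, and the extraction of monomials from an activation by finite differences \cite{Leshno}. The idea of controlling smallness through differential ideals also appears in the zero estimates of transcendence theory \cite{Nesterenko}.

\subsection*{Organization of Paper}
Section~\ref{s_prelim} defines holonomic networks, the model classes, and the critical order. Section~\ref{s_main} states the results and their applications, and Section~\ref{s_conclusion} concludes. Appendix~\ref{s_background} collects the classical tools, and Appendix~\ref{s_proofs} contains the proofs.

\section{Preliminaries}\label{s_prelim}
We fix $d\ge1$ and $p\in[1,\infty)$, and we consider the same measures as \cite{KZ}.

\begin{ass}[The Reference Measure]\label{ass}
$d\mu=w\,dx$ for a Borel function $w:\rrd\to[0,\infty)$. Equivalently, $\mu$ is $\sigma$-finite and absolutely continuous.
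\end{ass}

\subsection{Holonomic Networks}
\begin{defn}[Holonomic Gate]
Let $I\subseteq\rr$ be an open interval, and let $A$ be an $n\times n$ matrix of real rational functions with no poles in $I$. Let $Y:I\to GL_n(\rr)$ solve $Y'=AY$. An entry $\varphi$ of $Y$ is a \emph{holonomic gate} on $I$. Its \emph{conditioning}, for this choice of $Y$, is
\[
\kappa(t)\triangleq\|Y(t)\|+\|Y(t)^{-1}\|,
\]
where $\|\cdot\|$ is the operator norm.
\end{defn}

\begin{ex}\label{ex_gates}
The following are holonomic gates.
\begin{enumerate}
\item[(i)] $e^t$ on $\rr$ and $t^a$ on $(0,\infty)$, with $n=1$ and $\kappa=\varphi+1/\varphi$.
\item[(ii)] $\sin$ and $\cos$, with $Y$ a rotation matrix and $\kappa=2$.
\item[(iii)] $\log$ and $\arctan$, with $Y=\left(\begin{smallmatrix}1&\varphi\\0&1\end{smallmatrix}\right)$ and $\kappa\le2(1+|\varphi|)$.
\item[(iv)] $\erf$, with $Y=\left(\begin{smallmatrix}1&\erf t\\0&e^{-t^2}\end{smallmatrix}\right)$ and $\kappa\le Ce^{t^2}$.
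\end{enumerate}
So are the Airy, Bessel and hypergeometric functions, away from the singular points of their equations.
\end{ex}

\begin{defn}[Holonomic Network and its Gauge]
A \emph{holonomic network} is a finite sequence $u_1,\dots,u_N$ of real-analytic functions $\rrd\to\rr$, called nodes. Each node is one of the following:
\begin{enumerate}
\item[(i)] a constant or a coordinate;
\item[(ii)] the sum or the product of two earlier nodes;
\item[(iii)] the quotient of an earlier node by a nonzero earlier node, with any singularities removable;
\item[(iv)] $\varphi\circ g$, where $\varphi$ is a holonomic gate on $I$ and $g$ is an earlier node with $g(\rrd)\subseteq I$.
\end{enumerate}
The \emph{output} is $u_N$. If the nodes of type (iv) are $\varphi_j\circ g_j$, with conditionings $\kappa_j$, then the network's \emph{gauge} is
\[
\rho(x)\triangleq2+\|x\|+\sum_j\kappa_j(g_j(x)).
\]
\end{defn}

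Sums, products and quotients contribute no terms to the gauge. A sine contributes a constant, however large its argument is.

\subsection{The Model Classes}\label{ss_classes}
In each class below, all widths and all real parameters are unrestricted.

\subsubsection{Feedforward Networks}
Let $\mathcal{NN}^\sigma_L$ consist of the compositions of at most $L$ layers $z\mapsto\sigma(Bz+b)$ with a final real-valued affine map. Here $\sigma$ acts componentwise, and $L=\infty$ means arbitrary finite depth.

\begin{defn}[Activation of Order $\gamma$]\label{def_act}
A non-polynomial function $\sigma:\rr\to\rr$ has \emph{order} $\gamma\ge0$ if:
\begin{enumerate}
\item[(i)] $\sigma$ is the output of a holonomic network on $\rr$ with gauge at most $e^{C\omega_\gamma}$;
\item[(ii)] $\sigma(t)=P_\pm(t)+O(e^{-c\omega_\gamma(t)})$ as $t\to\pm\infty$, for some polynomials $P_\pm$, which are affine if $\gamma>0$.
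\end{enumerate}
\end{defn}

\begin{ex}\label{ex_act}
Both conditions can be read off from Example~\ref{ex_gates} and the defining formulas.
\begin{itemize}
\item Order $0$: $\arctan t$, $t/\sqrt{1+t^2}$, $(\sin t)/t$, and every non-polynomial rational function without real poles.
\item Order $1$: $\tanh t$, $1/(1+e^{-t})$, $\log(1+e^t)$, $\operatorname{SiLU}(t)=t/(1+e^{-t})$, and $\operatorname{Mish}(t)=t\tanh\log(1+e^t)$.
\item Order $2$: $\erf t$, $\operatorname{GELU}(t)=\frac t2(1+\erf(t/\sqrt2))$, $e^{-t^2}$, and $e^{-t^2}\cos t$.
\item Order $3$: $\frac t2(1+\tanh(at+bt^3))$ with $a,b>0$.
\item Any order $\gamma>0$: $\exp(-(1+t^2)^{\gamma/2})$.
\end{itemize}
\end{ex}

\subsubsection{Gated Networks}
The class $\mathcal{GN}^\sigma_L$ is defined like $\mathcal{NN}^\sigma_L$, but with layers
\[
z\mapsto(B'z+b')\odot\sigma(Bz+b),
\]
where $\odot$ is the componentwise product. The choices $\sigma=\operatorname{SiLU}$ and $\sigma=\operatorname{GELU}$ give the SwiGLU and GeGLU layers of \cite{Shazeer}.

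\subsubsection{Transformers}
Write $x=(x_1,\dots,x_n)\in(\rr^{d_0})^n=\rrd$, with $n$ fixed. A transformer \cite{Vaswani} first forms the tokens $z_j=Wx_j+p_j\in\rr^m$. It then applies at most $L$ blocks, each consisting of the two updates
\begin{align*}
z_j&\leftarrow z_j+\sum_h\sum_{k=1}^n\frac{\exp\langle\nu(z_j),Q_h\nu(z_k)\rangle}{\sum_{l=1}^n\exp\langle\nu(z_j),Q_h\nu(z_l)\rangle}\,V_h\nu(z_k),\\
z_j&\leftarrow z_j+\operatorname{MLP}(\nu(z_j)).
\end{align*}
Here $h$ runs over finitely many heads, and $\operatorname{MLP}$ has one hidden layer. The output is an affine function of $z_n$. The transformer is \emph{unnormalized} if $\nu(z)=z$. It is \emph{pre-normalized} if $\nu(z)=z/\sqrt{\epsilon_0+\|z\|^2/m}$ for a fixed $\epsilon_0>0$.

\subsection{The Critical Order}
\begin{defn}[Critical Order]\label{def_order}
A class $\fff\subseteq C(\rrd)$ has \emph{critical order} $\gamma$ if both of the following hold.
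\begin{enumerate}
\item[(O1)] For each nonzero $f\in\fff$ there are $\varepsilon,C>0$ with $\int|f|^{-\varepsilon}e^{-C\omega_\gamma}dx<\infty$.
\item[(O2)] $\fff$ is $\mu$-universal whenever $\mu$ satisfies Assumption~\ref{ass} and $\int e^{-C\omega_\gamma}d\mu<\infty$ for some $C$.
\end{enumerate}
\end{defn}

A class need not have a critical order, since (O1) and (O2) must hold on the same scale. By Theorem~\ref{thm_range}, it has at most one.

\section{Main Results}\label{s_main}
\subsection{A Network Cannot Decay Faster Than Its Gates Allow}
\begin{thrm}[Global \L ojasiewicz Inequality for Networks]\label{thm_tail}
Let $f$ be the output of a holonomic network with gauge $\rho$. If $f$ is nonzero, then there are $\varepsilon,C>0$ such that
\[
\int_{\rrd}\big(|f|^{\varepsilon}+|f|^{-\varepsilon}\big)\,\rho^{-C}\,dx<\infty .
\]
In particular, $\rho^{-C/\varepsilon}\le|f|\le\rho^{C/\varepsilon}$ outside a set of finite volume.
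\end{thrm}

For example, a nonzero network built from arithmetic, division, $\sin$ and $\arctan$, nested in any way, decays at most polynomially outside a set of finite volume. The theorem also applies to the difference of two networks, so it limits how well a change to a model can be localized.

\begin{rem}[The Exceptional Set is Necessary]
The function $2-\cos x-\cos\theta x$ has gauge $O(1+|x|)$. For suitable irrational $\theta$, it is smaller than any prescribed positive continuous function along a sequence tending to infinity \cite{Vij}. See \cite{LR} for much more on the values of elementary functions along sequences.
\end{rem}

\begin{rem}[Analyticity Alone is No Obstruction]
For each locally finite $\mu$ satisfying Assumption~\ref{ass}, there is an entire $\sigma$ for which $\mathcal{NN}^\sigma_2$ is $\mu$-universal. Take $\sigma=e^{-H}$, where $H\ge0$ is entire and grows fast enough on $\rr$, and apply Lemma~\ref{lem_dense} with $s=\prod_i\sigma(x_i)$. The linearity of the gates' equations also matters: a single nonlinear polynomial system has solutions whose first coordinate is positive and decays as fast as one likes \cite{BP}.
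\end{rem}

\subsection{The Standard Architectures Have a Critical Order}
Theorem~\ref{thm_tail} turns out to be sharp for each class in Table~\ref{table}.

\begin{thrm}[Critical Orders]\label{thm_orders}
Let $2\le L\le\infty$.
\begin{enumerate}
\item[(i)] If $\sigma$ has order $\gamma$, then $\mathcal{NN}^\sigma_L$ has critical order $\gamma$.
\item[(ii)] For finite $L$, the classes $\mathcal{GN}^{\operatorname{SiLU}}_L$ and $\mathcal{GN}^{\operatorname{GELU}}_L$ have critical orders $2^{L-1}$ and $2^L$, respectively. Property (O1) also holds for $L=1$.
\item[(iii)] Unnormalized transformers with at most $L$ blocks and GELU activation have critical order $2$.
\item[(iv)] Pre-normalized transformers with at most $L$ blocks have critical order $0$. This holds for an activation of any order, with a plain or a gated hidden layer.
\end{enumerate}
\end{thrm}

The orders do not depend on $d$ or $p$. The proof of (O1) in part (i) uses only the growth of the pre-activations, so it also covers convolutional and residual networks with these activations.

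\subsection{The Critical Order Determines the Range of Universality}
The next result solves Problem~\ref{prob} for these classes. It needs no symmetry, continuity or local integrability of $w$.

\begin{thrm}[The Range of Global Universality]\label{thm_range}
Let $\fff$ have critical order $\gamma$, let $\mu$ satisfy Assumption~\ref{ass}, and put $E_C\triangleq\{w>e^{C\omega_\gamma}\}$.
\begin{enumerate}
\item[(i)] Suppose that $|E_C|<\infty$ for some $C$. Then for every $\delta>0$ there is a Borel set $E$ with $|E|<\delta$ such that $\fff$ is universal for the restriction of $\mu$ to $\rrd\setminus E$.
\item[(ii)] Suppose that $|E_C|=\infty$ for every $C$. Then $\int_{\rrd\setminus E}|f|^pd\mu=\infty$ for every nonzero $f\in\fff$ and every Borel set $E$ of finite volume.
\item[(iii)] Suppose that $w=e^V$, where $V$ is quasi-convex or is a polynomial bounded from below. Then $\fff$ is $\mu$-universal if and only if $V\le C\omega_\gamma$ for some $C$. Otherwise $\fff$ contains no nonzero element of $L^p_\mu$.
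\end{enumerate}
\end{thrm}

Part (iii) includes every convex $V$ and every non-decreasing function of $\|x\|$.

\begin{rem}[The Set $E$ Cannot be Omitted in (i)]
Let $(q_k)_{k\ge1}$ be dense in $\rrd$ and put
\[
w(x)=1+\sum_k\|x-q_k\|^{-d}\,I_{\{0<\|x-q_k\|<2^{-k}\}}.
\]
This density is finite almost everywhere by the Borel--Cantelli lemma, and it equals $1$ outside a set of finite volume. Yet every non-empty open set has infinite measure, so $L^p_\mu$ contains no nonzero continuous function. For continuous models, the global $L^p$-UAP should therefore be read with locally finite measures.
\end{rem}

\subsection{Applications}
\subsubsection{A Depth Hierarchy for Universality}
For the feedforward classes above, the critical order stops growing at two hidden layers. For gated networks it doubles with every layer.

\begin{cor}[No Width Replaces a Gated Layer]\label{cor_depth}
Let $\alpha>1$ and $d\mu=e^{\|x\|^\alpha}dx$. SwiGLU networks with at most $L$ layers are $\mu$-universal if and only if $L\ge1+\log_2\alpha$. For smaller $L$, every nonzero such network is at infinite distance from every target in $L^p_\mu$.
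\end{cor}

\subsubsection{Gibbs Weights}
Growing weights arise when the target is a density. The Fokker--Planck operator $u\mapsto\nabla\cdot(\nabla u+u\nabla V)$ is symmetric in $L^2(e^Vdx)$. In that space, the squared distance of a probability density from equilibrium is a constant multiple of its $\chi^2$-divergence.

\begin{cor}[Polynomial Potentials]\label{cor_gibbs}
Let $V$ be a polynomial of degree $k$ which is bounded from below. A class of critical order $\gamma$ is universal in $L^2(e^Vdx)$ if $k\le\gamma$, and contains no nonzero element of this space if $k>\gamma$.
\end{cor}

Thus, for a harmonic potential, GELU networks are universal, while tanh and SiLU networks of every depth fail. For a quartic double well, GELU networks fail too, and SwiGLU networks need exactly three layers.

\subsubsection{Anti-Concentration}
The critical order can also be detected with probability measures. Polynomials satisfy small-ball estimates under log-concave distributions \cite{CW}. Here is the qualitative counterpart for networks.

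\begin{cor}[Small-Ball Estimates]\label{cor_small}
Let $\fff$ have critical order $\gamma$, and let $X$ have density proportional to $e^{-\|x\|^\alpha}$, with $\alpha>0$. Then $\alpha\ge\gamma$ if and only if every nonzero $f\in\fff$ admits $\varepsilon,C>0$ such that
\[
\mathbb P(|f(X)|\le\delta)\le C\delta^\varepsilon\qquad(\forall\delta>0).
\]
\end{cor}

\subsubsection{Smooth UAP-Upgrades}
One might hope to replace the indicator functions of the architope upgrade by softmax gates or by smooth envelopes. No holonomic construction of this kind gives the global $L^p$-UAP. Write $\exp_k$ for the $k$-fold iterate of $\exp$.

\begin{cor}[There is No Holonomic Upgrade]\label{cor_upgrade}
For the locally finite measure $d\mu=\exp_{\lceil\|x\|\rceil}(\|x\|)\,dx$, no nonzero output of a holonomic network belongs to $L^p_\mu$.
\end{cor}

\section{Conclusion}\label{s_conclusion}
Theorems~\ref{thm_orders} and~\ref{thm_range} locate the boundary between the measures which a standard smooth architecture handles unaided and those for which it needs an upgrade. Unlike local universality, this boundary depends on the activation, on normalization and, for gated networks, on depth. In every case it is given by the gauge of Theorem~\ref{thm_tail}.

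The constants in that theorem depend on the network, and we have not bounded them in terms of its size. We also do not claim that the gauge is sharp for every holonomic activation. Implicit and continuous-depth models are outside the present method, whose induction needs a finite feedforward order.

\appendix
\section*{Appendix}
Section~\ref{s_background} states the known results which we use, with proofs of the first two in the form needed here. Section~\ref{s_proofs} proves the results of Section~\ref{s_main}.

\section{Background}\label{s_background}
\subsection{Simple Differential Rings}
The complex-valued real-analytic functions on $\rrd$ form an integral domain. Let $\mmm$ be its field of fractions, with the derivations $\partial_1,\dots,\partial_d$. The zero set of a nonzero analytic function is null, so elements of $\mmm$ are functions defined almost everywhere. An element of $\mmm$ killed by all $\partial_i$ is constant on some ball, and hence lies in $\cc$ by the identity theorem.

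A subring or an ideal is \emph{differential} if it is stable under every $\partial_i$. A differential ring is \emph{simple} if each of its nonzero differential ideals contains $1$. For example, $\cc[x_1,\dots,x_d]$ is simple. If $R\subseteq\mmm$ is simple and $0\ne f\in R$, then $R[1/f]$ is simple, because each of its nonzero ideals meets $R$ nontrivially. The next lemma is standard Picard--Vessiot theory; compare \cite[Chapter 1]{vdPS}.

\begin{lem}\label{lem_PV}
Let $R$ be a simple differential ring with $\cc\subseteq R\subseteq\mmm$. Let $Z\in GL_n(\mmm)$ satisfy $\partial_iZ=B_iZ$, where the matrices $B_i$ have entries in $R$. Then the ring $S=R[Z,1/\det Z]$, obtained by adjoining the entries of $Z$ and $1/\det Z$, is a simple differential ring.
\end{lem}

\begin{proof}
The ring $S$ is differential by the quotient rule. Let $K$ be the fraction field of $R$, let $X$ be a matrix of indeterminates, and put $T=K[X,1/\det X]$ with $\partial_iX=B_iX$. Let $P$ be the kernel of the differential homomorphism $T\to\mmm$ given by $X\mapsto Z$. We first show that every proper differential ideal $J\supseteq P$ equals $P$.

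The ideal $J'=\mmm\otimes_KJ$ of $\mmm[X,1/\det X]$ is proper and differential. The matrix $U=Z^{-1}X$ satisfies $\partial_iU=0$, and
\[
\mmm[X,1/\det X]=\mmm\otimes_\cc\cc[U,1/\det U].
\]
Expand elements in a $\cc$-basis of the second factor. As an $\mmm$-vector space, $J'$ is spanned by its nonzero elements of minimal support, each scaled to have one coefficient equal to $1$. The derivatives of such an element lie in $J'$ and have smaller support, so they vanish. Its coefficients therefore lie in $\cc$.

Thus $J'$ is generated by a proper ideal of $\cc[U,1/\det U]$. By the Nullstellensatz, that ideal has a zero $U_0\in GL_n(\cc)$. Hence every element of $J$ vanishes at $X=ZU_0$. Let $\tau$ be the $K$-automorphism of $T$ given by $(\tau F)(X)=F(XU_0)$. We have shown that
\[
P\subseteq J\subseteq\tau^{-1}P.
\]
Since $T$ is Noetherian, the chain $P\subseteq\tau^{-1}P\subseteq\tau^{-2}P\subseteq\cdots$ stabilizes. Applying a power of $\tau$ gives $P=\tau^{-1}P$, so $J=P$.

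Consequently $K[Z,1/\det Z]\cong T/P$ is simple. Let $\mathfrak a$ be a nonzero differential ideal of $S$. Then $K\mathfrak a$ contains $1$. Clearing denominators shows that the differential ideal $\mathfrak a\cap R$ is nonzero, so it contains $1$.
\end{proof}

\subsection{Sublevel Sets}
\begin{lem}[See \cite{CCW}]\label{lem_sublevel}
Let $j\ge1$, and let $g$ be a real $C^j$ function on an interval, with $|g^{(j)}|\ge1$. Then $|\{|g|\le\delta\}|\le C_j\delta^{1/j}$ for all $\delta>0$.
\end{lem}

\begin{proof}
If the set has measure greater than $2j\eta$, then it contains $j+1$ points at mutual distances at least $\eta$. The divided difference of $g$ at these points equals $g^{(j)}(\xi)/j!$ for some $\xi$, and its absolute value is at most $(j+1)\delta\eta^{-j}$. Hence $\eta^j\le(j+1)!\,\delta$.
\end{proof}

\subsection{Universality for Finite Measures}
\begin{lem}[{Hornik \cite[Theorem 1]{Hornik}}]\label{lem_hornik}
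Let $\psi:\rr\to\rr$ be continuous, bounded and nonconstant. For every finite Borel measure $\mu'$ on $\rrd$, the functions $\psi(a\cdot x+b)$, with $a\in\rrd$ and $b\in\rr$, span a dense subspace of $L^p_{\mu'}$.
\end{lem}

\section{Proofs}\label{s_proofs}
\subsection{Proof of Theorem~\ref{thm_tail}}
Fix the network and its gauge $\rho$. Call a measurable function $u$ \emph{tempered} if
\[
\int|u|^\varepsilon\rho^{-C}dx<\infty\quad\text{for some }\varepsilon,C>0.
\]
Since $\rho\ge2+\|x\|$, the function $\rho^{-d-1}$ is integrable, and $\rho$ is tempered. We may always increase $C$. Once $C\ge d+1$, we may also decrease $\varepsilon$, because $|u|^{\varepsilon'}\le1+|u|^\varepsilon$ for $0<\varepsilon'\le\varepsilon$. For $\varepsilon\le1$ we have
\[
|u+v|^\varepsilon\le|u|^\varepsilon+|v|^\varepsilon,\qquad|uv|^{\varepsilon/2}\le|u|^\varepsilon+|v|^\varepsilon,
\]
so the tempered functions form a ring. If $u$ is tempered, then so is every measurable function dominated by a positive power of $|u|$.

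Call a differential subring $R\subseteq\mmm$ \emph{admissible} if it is simple, is a finitely generated $\cc$-algebra containing the coordinates, and consists of tempered functions.

\subsubsection{Technical Lemma}
\begin{lem}[Division Preserves Admissibility]\label{lem_division}
Let $R$ be admissible, and let $f\in R$ be real-valued and nonzero. Then $1/f$ is tempered, and $R[1/f]$ is admissible.
\end{lem}

\begin{proof}
Choose generators $y_1,\dots,y_n$ of $R$ which include the coordinates. Let $\Omega$ be the set of points near which all $y_j$ extend analytically. It is open, and its complement is null. On $\Omega$, define the tempered function
\[
M\triangleq2+\sum_j|y_j|\ \ge\ 2+\|x\|.
\]
Since $M\ge2$, constants can be absorbed into powers of $M$.

\emph{Step 1: elements of $R$ vary slowly at a scale polynomial in $1/M$.}
Write $\partial_iy_j=P_{ij}(y)$ with polynomials $P_{ij}$, and let $u=Q(y)\in R$. Let $D\ge1$ bound the degrees of $Q$ and of all $P_{ij}$. Let $H\ge1$ bound the sum of the absolute values of the coefficients of each of these polynomials. One differentiation raises the degree by at most $D$. It multiplies the coefficient sum by at most $H$ times the current degree. Hence, for $|\alpha|=l$, the function $\partial^\alpha u$ is a polynomial in $y$ of degree at most $D(l+1)$, with coefficient sum at most $H(DH)^l\,l!$. So there is $a>0$, depending on $u$, with
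\[
|\partial^\alpha u(x)|\le|\alpha|!\,M(x)^{a(|\alpha|+1)}\qquad(\forall\alpha,\ \forall x\in\Omega).
\]
By the multinomial theorem, the Taylor series of $u(x+h)$ is dominated by
\[
M(x)^a\sum_{l\ge0}\big(M(x)^a\|h\|_1\big)^l .
\]
It therefore converges for $\|h\|_1<\frac12M(x)^{-a}$. Its sum extends $u$ analytically to this region, by the identity theorem applied after clearing the denominator of $u$. In the same region,
\[
|u(x+h)-u(x)|\le2M(x)^{2a}\|h\|_1 .
\]
Apply this to the generators and to any given finite subset of $R$. For every $A>0$ we obtain $b>0$ such that, for all $x\in\Omega$, the open ball $B_x$ with center $x$ and radius $M(x)^{-b}$ has these properties:
\begin{itemize}
\item $B_x\subseteq\Omega$, and $M\le2M(x)$ on $B_x$;
\item $|u-u(x)|\le M(x)^{-A}$ on $B_x$, for each $u$ in the given finite set.
\end{itemize}

\emph{Step 2: at each point, some derivative of $f$ is large.}
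The ideal generated by all $\partial^\alpha f$ is nonzero and differential. By simplicity, \eqref{eq_bezout} holds for some $m\ge1$ and $a_\alpha\in R$. By polarization, each $\partial^\alpha$ is a linear combination of operators $\partial_v^{|\alpha|}$, where $v$ is a unit vector. Therefore
\[
1=\sum_{(j,v)}a_{j,v}\,\partial_v^jf\quad\text{on }\Omega,
\]
where the sum is finite, $0\le j\le m$, and $a_{j,v}\in R$. The coefficients are bounded by a power of $M$. So there is $A>0$ such that, at each $x\in\Omega$, one of these pairs satisfies $|\partial_v^jf(x)|\ge2M(x)^{-A}$. Choose $b$ as in Step 1, for this $A$ and these finitely many derivatives. For that pair,
\[
|\partial_v^jf|\ge M(x)^{-A}\quad\text{throughout }B_x.
\]

\emph{Step 3: a local negative moment.}
Fix $x\in\Omega$ and put $g=M(x)^Af$. If $j=0$, then $|g|\ge1$ on $B_x$. If $j\ge1$, apply Lemma~\ref{lem_sublevel} on every chord of $B_x$ parallel to $v$, and use Fubini's theorem. The radius of $B_x$ is at most $1$, so in both cases
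\[
|\{z\in B_x:|g(z)|\le\delta\}|\le C\delta^{1/m}\qquad(0<\delta<1),
\]
with $C$ depending only on $d$ and $m$. Put $\varepsilon=1/(2m)$. Integrating the distribution function gives $\int_{B_x}|g|^{-\varepsilon}\le C$. Hence, uniformly in $x$,
\begin{equation}\label{eq_local}
\int_{B_x}|f(z)|^{-\varepsilon}dz\le C\,M(x)^A .
\end{equation}

\emph{Step 4: averaging over the centers.}
Let $z\in\Omega$ and $\|x-z\|<(2M(z))^{-b}$. Then $x\in B_z$, so $M(x)\le2M(z)$, and therefore $z\in B_x$. Multiply \eqref{eq_local} by $M(x)^{-A-d-1}$ and integrate in $x$. With $A'=A+d+1+bd$, Tonelli's theorem gives
\[
c\int|f(z)|^{-\varepsilon}M(z)^{-A'}dz
\le\int M(x)^{-A-d-1}\int_{B_x}|f(z)|^{-\varepsilon}dz\,dx
\le C\int M^{-d-1}dx<\infty .
\]
Thus $f^{-1}M^{-A'/\varepsilon}$ is tempered. Its product with the tempered function $M^{A'/\varepsilon}$ is $1/f$.

Finally, $R[1/f]$ is a simple differential ring generated by finitely many tempered functions, so it is admissible.
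\end{proof}

\subsubsection{Induction Along the Network}
\begin{proof}[Proof of Theorem~\ref{thm_tail}]
We show by induction on $k$ that $u_1,\dots,u_k$ lie in an admissible ring $R$. For $k=0$, take $R=\cc[x_1,\dots,x_d]$. Constants, coordinates, sums and products require no change of $R$. For a quotient, we adjoin the inverse of the denominator, using Lemma~\ref{lem_division}.

Now consider a node $\varphi\circ g$, where $g\in R$, $\varphi$ is an entry of $Y$, and $Y'=AY$ on $I$. Let $q$ be a real polynomial without zeros in $I$ which clears the denominators of $A$. By Lemma~\ref{lem_division}, we may assume that $1/q(g)\in R$. The analytic matrix $Z=Y\circ g$ then satisfies
\[
\partial_iZ=(\partial_ig)\,A(g)\,Z,
\]
with coefficients in $R$. By Lemma~\ref{lem_PV}, the ring $R[Z,1/\det Z]$ is a simple differential ring. Its new generators are tempered, since $\|Z\|\le\rho$ and $|\det Z|^{-1}\le\|Z^{-1}\|^n\le\rho^n$. It is therefore admissible, and it contains $\varphi\circ g$.

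Hence the output $f$ lies in an admissible ring. Both $f$ and, by Lemma~\ref{lem_division}, $1/f$ are tempered, which gives the integral bound. The integrand exceeds $1$ wherever $|f|>\rho^{C/\varepsilon}$ or $|f|<\rho^{-C/\varepsilon}$, which gives the last assertion.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_orders}}
\subsubsection{Technical Lemmas}
\begin{lem}[One Decaying Product Suffices]\label{lem_dense}
Let $\mu$ satisfy Assumption~\ref{ass}, and let $\sigma$ be smooth and non-polynomial. Let $\hhh$ be a linear space of bounded continuous functions which separates the points of $\rrd$. Suppose that some finite product $s$ of elements of $\hhh$ lies in $L^p_\mu$, tends to $0$ at infinity, and vanishes only on a Lebesgue null set. Then
\[
\mathcal G\triangleq\operatorname{span}\{\sigma(h+b):h\in\hhh,\ b\in\rr\}
\]
is $\mu$-universal.
\end{lem}

\begin{proof}
Let $h_1,\dots,h_k\in\hhh$ include the factors of $s$, with multiplicity. Choose $b$ with $\sigma^{(k)}(b)\ne0$. For $0<\eta\le1$, the space $\mathcal G$ contains
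\[
\eta^{-k}\sum_{S\subseteq\{1,\dots,k\}}(-1)^{k-\#S}\sigma\Big(b+\eta\sum_{i\in S}h_i\Big)
=h_1\cdots h_k\int_{[0,1]^k}\sigma^{(k)}\Big(b+\eta\sum_i\theta_ih_i\Big)d\theta .
\]
These functions are dominated by $C|s|$. As $\eta\to0$, they converge in $L^p_\mu$ to $\sigma^{(k)}(b)h_1\cdots h_k$. So the closure of $\mathcal G\cap L^p_\mu$ contains $s\mathcal A$, where $\mathcal A$ is the unital algebra generated by $\hhh$.

Let $U=\{s\ne0\}$. Then $s\mathcal A\subseteq\mathcal A$ is a subalgebra of $C_0(U)$ which separates points and vanishes nowhere. By the Stone--Weierstrass theorem, it is uniformly dense in $C_0(U)$. Given $\phi\in C_c(U)$, we can thus choose $a\in\mathcal A$ uniformly close to $\phi/s$ on $U$, and
\[
\|\phi-sa\|_{L^p_\mu}\le\|s\|_{L^p_\mu}\,\sup_U|\phi/s-a| .
\]
Finally, $C_c(U)$ is dense in $L^p_\mu$, because $\mu$ is carried by $U$ and is finite on its compact subsets.
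\end{proof}

\begin{lem}[A Decaying Shallow Network]\label{lem_bump}
If $\sigma$ has order $\gamma$, then some nonzero linear combination $\psi$ of translates of $\sigma$ satisfies $|\psi|\le Ce^{-c\omega_\gamma}$. The translates of $\psi$ separate the points of $\rr$.
\end{lem}

\begin{proof}
Let $k$ exceed the degrees of $P_\pm$, and let $\psi$ be the $k$-th finite difference of $\sigma$ with step $\eta>0$. This difference annihilates $P_\pm$, which gives the bound. It is nonzero for small $\eta$, because $\sigma^{(k)}$ is nonzero. If its translates failed to separate two points, then $\psi$ would be periodic. This is impossible for a nonzero function tending to $0$.
\end{proof}

\subsubsection{The Four Architectures}
By Theorem~\ref{thm_tail}, property (O1) holds if every model is the output of a holonomic network with gauge at most $e^{C\omega_\gamma}$, where $C$ may depend on the model. A neuron $\sigma(g)$ with $g$ constant is a constant node. If $g$ is nonconstant, we substitute $g$ into the network for $\sigma$. Denominators remain nonzero, since the range of $g$ contains an interval. If $\sigma$ has order $\beta$, then the neuron adds at most
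\begin{equation}\label{eq_neuron}
\exp\big(C\omega_\beta(g(x))\big)
\end{equation}
to the gauge. When proving (O2), we fix $\mu$ and $C_0$ with $\int e^{-C_0\omega_\gamma}d\mu<\infty$.

\begin{proof}[Proof of Theorem~\ref{thm_orders} (i)]
If $\gamma>0$, then $\sigma$ has at most linear growth, so every pre-activation is $O(1+\|x\|)$. If $\gamma=0$, then every pre-activation has polynomial growth. In both cases \eqref{eq_neuron} is at most $e^{C\omega_\gamma(x)}$, which gives (O1).

For (O2), take $\psi$ from Lemma~\ref{lem_bump}. Let $\hhh$ be spanned by the functions $\psi(x_i-a)$, with $1\le i\le d$ and $a\in\rr$. Its elements are bounded, they separate points, and they are computed by one hidden layer. Put $s=\prod_i\psi(x_i)^k$. Since $\max_i|x_i|\ge\|x\|/\sqrt d$, we have
\[
|s|\le C_k\,e^{-ck\omega_\gamma},
\]
with $c$ independent of $k$. Thus $s\in L^p_\mu$ for large $k$. Its zero set is null by analyticity. Lemma~\ref{lem_dense} applies, and $\mathcal G\subseteq\mathcal{NN}^\sigma_2$.
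\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_orders} (ii)]
Let $\beta=1$ for SiLU and $\beta=2$ for GELU, and put $\gamma=\beta2^{L-1}$. By induction, the outputs of layer $l$ are $O((1+\|x\|)^{2^l})$. So every argument of $\sigma$ is $O((1+\|x\|)^{2^{L-1}})$, and \eqref{eq_neuron} gives (O1) for every $L\ge1$.

Now let $L\ge2$. Both activations satisfy $\sigma(u)-\sigma(-u)=u$. A gated layer can therefore square a value, carry it unchanged, or apply $\sigma$ to it:
\[
u^2=u\,\sigma(u)-u\,\sigma(-u),\qquad u=\frac{u}{\sigma(1)}\,\sigma(1),\qquad\sigma(u)=1\cdot\sigma(u).
\]
Let $G$ be any linear combination of functions $\psi(a\cdot x+b)$, with $\psi$ from Lemma~\ref{lem_bump}. The first layer computes $G$ and $\|x\|^2$. The next $L-2$ layers carry $G$ and square the other value. The last layer outputs $G\,s$, where
\[
s(x)=\sigma\big(-k(1+\|x\|^{2^{L-1}})\big),\qquad k\ge1 .
\]
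The function $s$ has no zeros, and $|s|\le Ce^{-ck\omega_\gamma}$ with $c$ independent of $k$. For large $k$, the measure $\mu'=|s|^p\mu$ is finite. Multiplication by $s$ is an isometry of $L^p_{\mu'}$ onto $L^p_\mu$, and the functions $G$ are dense in $L^p_{\mu'}$ by Lemma~\ref{lem_hornik}. This proves (O2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_orders} (iii) and (iv)]
Attention is computed by arithmetic, exponential gates and a quotient. Each head returns a convex combination of its values. In the unnormalized case, all tokens are therefore $O(1+\|x\|)$, and all attention scores are $O(1+\|x\|^2)$. Together with \eqref{eq_neuron}, this bounds the gauge by $e^{C\omega_2}$.

In the pre-normalized case, $\nu$ is bounded. Hence all scores and pre-activations are bounded, and the tokens are again $O(1+\|x\|)$. The gate $t^{-1/2}$ in $\nu$ receives arguments between $\epsilon_0$ and $C(1+\|x\|^2)$. So the gauge has polynomial growth. This proves (O1) in both cases.

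For (O2), embed the tokens as $z_j=(x_j,e_j,0)$. Here $e_j$ is the $j$-th basis vector of $\rr^n$, and the zero block is spare storage. Then $\nu(z_j)=t_jz_j$, where
\[
t_j=1\ \text{ (unnormalized)},\qquad t_j=\big(\epsilon_0+(1+\|x_j\|^2)/m\big)^{-1/2}\ \text{ (pre-normalized)}.
\]
In the first block we use $n+1$ heads, which write to disjoint parts of the storage. Head $0$ has zero scores and writes
\[
\Sigma\triangleq\sum_kt_kx_k\qquad\text{and}\qquad(t_1,\dots,t_n).
\]
For $1\le h\le n$, let $Q_h$ be the matrix $(1,\dots,1)^\top e_h^\top$ on the positional block, so that the scores are $t_jt_k\delta_{hk}$. Let $V_h$ copy the input block. To the last token, head $h$ writes
\[
\frac{\Sigma+(e^{t_nt_h}-1)\,t_hx_h}{e^{t_nt_h}+n-1}.
\]
Hence the last token, which we now denote by $z(x)$, determines $x$.

In the unnormalized case, $x$ is a linear function of $z(x)$. Set the second attention update to zero, and let the two $\operatorname{MLP}$ updates write to spare storage. They can compute any GELU network with two hidden layers, so (O2) follows from the proof of (i).

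In the pre-normalized case, let $\hhh$ be the space of linear forms in $\nu(z(x))$. The map $\nu$ is bounded and injective, so $\hhh$ consists of bounded functions and separates points. Write $\nu(z(x))=\tau(x)z(x)$, where $0<\tau\le\epsilon_0^{-1/2}$. Then $\tau t_1,\dots,\tau t_n\in\hhh$, and
\[
0<\prod_{j=1}^n\tau t_j\le\frac{C}{1+\|x\|}.
\]
A high power of this product can serve as $s$ in Lemma~\ref{lem_dense}. The first $\operatorname{MLP}$ update, plain or gated, can write any element of $\mathcal G$ to a spare coordinate. We set all later updates to zero and read out this coordinate. This proves (O2).
\end{proof}

\subsection{Proof of Theorem~\ref{thm_range}}
\begin{proof}
The function $e^{-C\omega_\gamma}$ is integrable for large $C$. So (O2) applies to every density which is at most $e^{C\omega_\gamma}$ for some $C$.

(i) The sets $E_C$ decrease to the empty set as $C\to\infty$, and one of them has finite volume. Hence $|E_C|\to0$. Take $E=E_C$ with $C$ large, and apply (O2) to the density $wI_{\rrd\setminus E}$.

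(ii) Suppose that $f\in\fff$ is nonzero and that $\int_{\rrd\setminus E}|f|^pw\,dx<\infty$, with $|E|<\infty$. Then $|f|^pw\le1$ outside a set of finite volume. By (O1), we also have $|f|\ge e^{-C\omega_\gamma/\varepsilon}$ outside a set of finite volume. Outside both sets, $w\le e^{pC\omega_\gamma/\varepsilon}$. This contradicts the hypothesis.

(iii) If $V\le C\omega_\gamma$, then (O2) gives universality. By (ii), it remains to show that if some $E_C$ has finite volume, then $V\le C'\omega_\gamma$ everywhere for some $C'$.

Let $V$ be quasi-convex. As in (i), we can choose $C$ so that $|E_C|$ is less than the volume of a unit ball. Fix $x$. The convex set $\{V<V(x)\}$ does not contain $x$, so it misses an open half-space with $x$ on its boundary. This half-space contains an open unit ball with $x$ on its boundary, and the ball contains a point $y\notin E_C$. Since $\|y-x\|\le2$,
\[
V(x)\le V(y)\le C\omega_\gamma(y)\le C'\omega_\gamma(x).
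\]

Let $V$ be a polynomial of degree $k$ which is bounded from below. If $k>\gamma$, then its leading homogeneous part is nonnegative and nonzero. So $V(x)\ge c\|x\|^k$ for all large $x$ in some open cone, and every $E_C$ has infinite volume. Hence $k\le\gamma$, which gives $V\le C'\omega_\gamma$.
\end{proof}

\subsection{Proofs for the Applications}
\begin{proof}[Proof of Corollaries~\ref{cor_depth} and~\ref{cor_gibbs}]
Corollary~\ref{cor_gibbs} is the polynomial case of Theorem~\ref{thm_range} (iii). For $L\ge2$, Corollary~\ref{cor_depth} follows from Theorems~\ref{thm_orders} (ii) and~\ref{thm_range} (iii), with $V=\|x\|^\alpha$. For $L=1$, it follows from Theorem~\ref{thm_range} (ii), whose proof uses only (O1).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_small}]
A small-ball estimate of the stated form holds if and only if $1/|f(X)|$ has a finite moment of some positive order.

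Let $\alpha\ge\gamma$, and take $\varepsilon,C$ from (O1). The variable $|f(X)|^{-\varepsilon}e^{-C\omega_\gamma(X)}$ is integrable, since the density of $X$ is bounded. The variable $e^{C\omega_\gamma(X)}$ has a finite moment of some positive order. By the Cauchy--Schwarz inequality, so does their product $|f(X)|^{-\varepsilon}$.

Let $\alpha<\gamma$. By (O2), some nonzero $f\in\fff$ satisfies $\int|f|^pe^{p\omega_\gamma}dx<\infty$. Then $|f|\le e^{-\omega_\gamma}$ outside a set of finite volume. For every $\varepsilon>0$, it follows that $|f|^{-\varepsilon}e^{-\|x\|^\alpha}\ge1$ on a set of infinite volume. So every negative moment of $|f(X)|$ is infinite.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_upgrade}]
Consider a gate with $Y'=AY$ on $I$. Let $q$ be a common denominator of $A$ without zeros in $I$, and fix $t_0\in I$. The function $|q|$ is monotone near each end of $I$. Hence $1/|q(r)|\le C(1+1/|q(t)|)$ whenever $r$ lies between $t_0$ and $t\in I$. Gr\"onwall's inequality, applied to $Y$ and to $Y^{-1}$, gives
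\begin{equation}\label{eq_gronwall}
\kappa(t)\le\exp\Big(C\big(1+|t|+1/|q(t)|\big)^C\Big)\qquad(\forall t\in I).
\end{equation}

Call $u$ \emph{tower-bounded} if, for some $k$, we have $|u(x)|\le\exp_k(\|x\|)$ outside a set of finite volume. This property is preserved by sums, products, positive powers and exponentials. Suppose that the part of a network preceding the gate $\varphi_j\circ g_j$ has a tower-bounded gauge. Both $g_j$ and $q_j(g_j)$ are computed from that part without further gates. By Theorem~\ref{thm_tail}, the functions $g_j$ and $1/q_j(g_j)$ are tower-bounded. By \eqref{eq_gronwall}, so is $\kappa_j(g_j)$.

By induction, the whole gauge is tower-bounded. By Theorem~\ref{thm_tail}, so is $1/f$ if the output $f$ is nonzero. The density $w$ of $\mu$ eventually exceeds each $\exp_k(\|x\|)$. Thus $|f|^pw\ge1$ outside a set of finite volume, and $f\notin L^p_\mu$.
\end{proof}

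\end{document}
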